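\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\sbf}{\boldsymbol{s}}
\newcommand{\vbf}{\boldsymbol{v}}
\newcommand{\wbf}{\boldsymbol{w}}
\newcommand{\xbf}{\boldsymbol{x}}
\newcommand{\zbf}{\boldsymbol{z}}
\newcommand{\mubf}{\boldsymbol{\mu}}
\newcommand{\zetabf}{\boldsymbol{\zeta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Variational Posterior Consistency\\
under Implicit Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
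\maketitle

\begin{abstract}
An implicit generative prior produces the weights of a neural network by
passing a low-dimensional Gaussian vector through a learned generator. Liu and
Wang (2024) state that the resulting variational posterior is consistent, and
contracts at a polynomial rate, uniformly over a class of generators. We give a
short, self-contained proof that never uses the true posterior. A union bound
over one grid of weights shows that the evidence lower bound controls the
Hellinger risk, simultaneously for all generators and all variational
distributions. Evaluating the evidence lower bound at a single Gaussian
finishes the proof. The argument covers deep networks and approximate
maximizers, needs no second derivatives, and improves the classification rate
from $o(\epsilon_n^{2/3})$ to $o(\epsilon_n)$. We make explicit two conditions
that the original proof uses without listing, and show that the theorem is
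false without them.

\medskip\noindent
{\it Key words}: Bayesian neural networks; empirical Bayes; evidence lower
bound; Hellinger distance; variational inference
\end{abstract}

\section{Introduction}

A Bayesian neural network expresses uncertainty through a distribution on its
weights. To use one, we must choose a prior in high dimension and approximate
an intractable posterior. The neural adaptive empirical Bayes (NA-EB) method of
\citet{LW} does both at once. It writes the weights as $G(\zbf)$ for a Gaussian
latent vector $\zbf$, and fits the generator $G$ together with a variational
distribution for $\zbf$ by maximizing the evidence lower bound (ELBO). Their
main result, Theorem 4.1 with its rate version Theorem 4.2, says that the
variational posterior concentrates near the true density uniformly in $G$.
Uniformity matters because $G$ is chosen from the data.

The proof in \citet{LW} follows \citet{BLM}. It takes two lemmas and six
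propositions, invokes the bracketing inequality of \citet{WS}, and treats one
generator at a time. General theorems on variational contraction were given by
\citet{ZGa} and \citet{YPB}, and the shortest route we know is the streamlined
one of \citet{OL}. In the present model that route would construct tests from a
covering, bound the prior mass outside a sieve, bound the marginal likelihood
from below, exhibit a good variational distribution, and pass from the true
posterior to the variational one by a change of measure. Concise forms of the
last step appear in \citet{RS} and \citet{NWGA}; they take concentration of the
true posterior as given. Tempering the likelihood removes the tests \citep{AR},
but changes the estimator. A prior selected from an uncountable family requires
further arguments \citep{RoS,ZGb}.

Here we keep the covering and the good variational distribution, and replace
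all the other steps by two applications of Markov's inequality. The first shows
that, with high probability, every weight vector of polynomial size with a high
likelihood is close to the truth. This statement mentions no prior, so it can
be averaged against any data-dependent distribution. The second shows that the
Kullback--Leibler (KL) term of the ELBO pays for the remaining weight vectors,
because it controls a second moment.

The ingredients are classical. The union bound for square-root likelihood
ratios is the device of \citet{BC}. \citet{WH} derive Bayesian consistency from
the behavior of the maximized likelihood, and \citet{PRS} use a prior-free
likelihood bound to handle exact empirical Bayes posteriors. \citet{Zhang}
analyzes posteriors as minimizers of an average loss with a KL penalty, and
comparison with a narrow Gaussian is standard \citep{AR}. What we add is the
way these are combined, with the following results.
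\begin{itemize}
\item We prove both theorems, with the supremum over generators inside the
probability, in about two pages (Appendices \ref{app:main}--\ref{app:props}).
No tests, bracketing, prior mass estimates or change of measure are needed, and
none of the results cited above is used.
\item The proof covers deep networks with any Lipschitz activation and
approximate maximizers of the ELBO. It drops the second-order condition on $G$
and gives a faster classification rate.
\item Our assumptions include two conditions that \citet{LW} use in their proof
but omit from their hypotheses. One limits the growth of $G$ outside their
sieve, and we need a much weaker form than they use. The other limits the size
of the approximating latent vector in Theorem 4.1. Counterexamples show that
neither can be deleted.
\end{itemize}

Sections \ref{sec:prior} and \ref{sec:objective} describe the model and the
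objective. Section \ref{sec:theory} states the results, Section
\ref{sec:examples} gives the counterexamples, and Section \ref{sec:conclusion}
discusses the scope of the method. The Appendix contains the assumptions and
proofs. Numbered items of \citet{LW} refer to the arXiv version.

\section{Implicit Generative Prior}\label{sec:prior}

The observations $(\xbf_i,y_i)$, $i=1,\ldots,n$, are i.i.d., with $\xbf_i$
uniform on $[0,1]^p$ and $y_i\in\{0,1\}$. The true log-odds function $f_0$ is
continuous, and $P_0$ denotes the law of the data. We model $f_0$ by a network
\[
f_{\wbf}=A_d\circ\psi\circ A_{d-1}\circ\cdots\circ\psi\circ A_1,
\]
where $\wbf\in\R^{D_n}$ lists the coefficients of the affine maps $A_k$. The
activation $\psi$ is a fixed Lipschitz function applied coordinatewise, such as
the ReLU, the softplus or the sigmoid $\sigma(t)=e^t/(1+e^t)$. The depth $d$
may be fixed or grow as $n^{o(1)}$. The proof in \citet{LW} is written for one
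hidden layer.

Put
\[
\ell_{\wbf}(y,\xbf)=\exp\{yf_{\wbf}(\xbf)-\log(1+e^{f_{\wbf}(\xbf)})\},
\qquad L(\wbf)=\prod_{i=1}^n\ell_{\wbf}(y_i,\xbf_i),
\]
and define $\ell_0$ and $L_0$ in the same way from $f_0$. The log-likelihood
ratio and the squared Hellinger distance to the truth are
\[
\Lambda(\wbf)=\log\frac{L_0}{L(\wbf)},\qquad
h^2(\wbf)=\frac12\int\sum_{y}\big(\sqrt{\ell_0}-\sqrt{\ell_{\wbf}}\big)^2\dd\xbf
=1-\int\sum_y\sqrt{\ell_0\ell_{\wbf}}\dd\xbf .
\]
We write $\mathcal U_\varepsilon=\{\wbf:h(\wbf)<\varepsilon\}$.

Let $\mathcal G=\mathcal G_n$ be a class of generators
$G:\R^{r_n}\to\R^{D_n}$, where $r_n\le D_n$. The prior attached to $G$ is the
law of $G(\zbf)$ when $\zbf$ has distribution
$\pi_0=\bigotimes_{j=1}^{r_n}N(\mu_j,\zeta_j^2)$. We set $\mubf=(\mu_j)$,
$\zetabf=(\zeta_j)$ and $\zetabf^*=(1/\zeta_j)$.

\section{The Variational Objective}\label{sec:objective}

The variational family $\mathcal Q$ consists of the distributions
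$q=\bigotimes_{j=1}^{r_n}N(m_j,\varrho_j^2)$ with $\varrho_j>0$. NA-EB
maximizes $\mathrm{ELBO}(q,G)=\E_q\log L(G(\zbf))-\KL(q\,\|\,\pi_0)$.
Equivalently, it minimizes
\[
\Phi_G(q)=\log L_0-\mathrm{ELBO}(q,G)
=\E_q\Lambda(G(\zbf))+\KL(q\,\|\,\pi_0).
\]
Since $L\le1$, this is well defined in $(-\infty,\infty]$. The KL term is
\begin{equation}\label{eq:kl}
\KL(q\,\|\,\pi_0)=\sum_{j=1}^{r_n}\left\{
\frac{\varrho_j^2+(m_j-\mu_j)^2}{2\zeta_j^2}-\frac12
-\log\frac{\varrho_j}{\zeta_j}\right\}.
\end{equation}
Inserting $\log t\le t^2/4$ in \eqref{eq:kl} gives the moment bound
\begin{equation}\label{eq:moment}
\E_q\|\zbf-\mubf\|_2^2\le\|\zetabf\|_\infty^2\{4\,\KL(q\,\|\,\pi_0)+2r_n\}.
\end{equation}

Let $\epsilon_n\le1$ be the target rate, and fix a tolerance
$0\le\gamma_n=o(n\epsilon_n^2)$. For each $G$, let $q_G^*$ be any member of
$\mathcal Q$ with
\begin{equation}\label{eq:opt}
\Phi_G(q_G^*)\le\inf_{q\in\mathcal Q}\Phi_G(q)+\gamma_n .
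\end{equation}
The variational posterior $\pi_G^*$ is the law of $G(\zbf)$ under $q_G^*$.
Exact maximization of the ELBO is the case $\gamma_n=0$. A joint maximizer
$(\hat q,\hat G)$ satisfies \eqref{eq:opt} for $G=\hat G$, so every bound that
is uniform in $G$ applies to it.

\section{Theoretical Analysis}\label{sec:theory}

This section states the results. The assumptions are listed in Appendix
\ref{app:assumptions}, where they are compared with those of \citet{LW}.

\subsection{Consistency of variational posterior}

\begin{theorem}\label{thm:consistency}
Let $r_n\sim n^a$ and $D_n\sim n^u$ with $0<a\le u<1$. If Assumptions
\ref{as:G}--\ref{as:approx} hold with $\epsilon_n=1$, then for every
$\varepsilon>0$,
\[
\sup_{G\in\mathcal G}\pi_G^*(\mathcal U_\varepsilon^c)
\stackrel{P_0}{\longrightarrow}0 .
\]
\end{theorem}

The neighborhoods may shrink when $f_0$ is approximated at a polynomial rate.

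\begin{theorem}\label{thm:rate}
Let $r_n\sim n^a$, $D_n\sim n^u$ and $\epsilon_n^2\sim n^{-\delta}$ with
$0<a\le u<1$ and $0<\delta<1-u$. If Assumptions \ref{as:G}--\ref{as:approx}
hold, then for every $\varepsilon>0$,
\[
\sup_{G\in\mathcal G}\pi_G^*(\mathcal U_{\varepsilon\epsilon_n}^c)
\stackrel{P_0}{\longrightarrow}0 .
\]
\end{theorem}

The two theorems have one proof, which gives more. On an event of probability
at least $1-n^{-2}$,
\begin{equation}\label{eq:risk}
\sup_{G\in\mathcal G}\int h^2\dd\pi_G^*\le o(\epsilon_n^2),
\end{equation}
where the right side is deterministic. Hence measurability of the supremum
plays no role, and by the Borel--Cantelli lemma both limits also hold almost
surely. The size of $\mathcal G$ and the number of hyperparameters describing
it are unrestricted.

\subsection{Classification accuracy}

Let $R(C)$ be the probability that a classifier $C$ mislabels a new
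observation. The Bayes classifier $C^{\tt Bayes}$ predicts $1$ when
$\sigma(f_0(\xbf))\ge1/2$. The variational classifier $\hat C_G$ predicts $1$
when $\hat p_G(\xbf)=\int\sigma(f_{\wbf}(\xbf))\dd\pi_G^*(\wbf)\ge1/2$.

\begin{corollary}\label{cor:class}
In the setting of either theorem,
\[
\sup_{G\in\mathcal G}\epsilon_n^{-1}\big|R(\hat C_G)-R(C^{\tt Bayes})\big|
\stackrel{P_0}{\longrightarrow}0 .
\]
\end{corollary}

\citet{LW} obtain the rate $o(\epsilon_n^{2/3})$ for the variational posterior
and $o(\epsilon_n)$ for the true posterior. Corollary \ref{cor:class} closes
this gap.

\section{Counterexamples}\label{sec:examples}

This section explains why the two unlisted conditions must be stated. It is
not needed for the proofs.

Take $f_0\equiv1$, $\pi_0=N(\mathbf 0,\mathbf I)$ and one hidden layer of
sigmoid units. Given a bounded smooth $g:\R^{r_n}\to\R$, let $G(\zbf)$ give the
first unit the output weight $2g(\zbf)$ and the second unit the bias
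$n^{-1}\sum_jz_j$. All other weights are zero, so
$f_{G(\zbf)}\equiv g(\zbf)$. Whenever $g(\zbf)\le0$ we have
$h(G(\zbf))\ge\varepsilon_0$, where $\varepsilon_0>0$ is the Hellinger distance
between the Bernoulli laws with means $\sigma(1)$ and $1/2$. The negative ELBO,
denoted $\Psi(q)$, is continuous in $(m_j,\log\varrho_j)_j$ and is at least
$\KL(q\,\|\,\pi_0)$. It therefore has a minimizer $q^*$.

Fix a smooth $\varphi:\R\to[0,1]$ that equals $1$ near $0$ and vanishes outside
$(-1,1)$. In each example $g=1$ near a point $\sbf$, so $f_{G(\sbf)}=f_0$. At
$\sbf$ the second derivatives of $G$ vanish and every
$\partial G/\partial z_j$ is nonzero. The Jacobian has Frobenius norm $O(1)$ on
the sieve $[-\tilde C_n,\tilde C_n]^{r_n}$ of Appendix \ref{app:assumptions}.
Thus all listed hypotheses of Theorem 4.1 of \citet{LW} hold. In the second
example, so do those of their Theorem 4.2.

\subsection{A distant latent vector}

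Let $g(\zbf)=\varphi(z_1-n)$ and $\sbf=(n,0,\ldots,0)$. Then
$\KL(q^*\,\|\,\pi_0)\le\Psi(\pi_0)\le2n$, and \eqref{eq:moment} gives
$\E_{q^*}z_1^2=O(n)$. Hence $q^*(z_1>n-1)\to0$ and
$\pi_G^*(\mathcal U_{\varepsilon_0}^c)\to1$. Of our assumptions, only
$\|\sbf\|_2^2=o(n)$ fails.

\subsection{Uncontrolled growth outside the sieve}

Choose smooth $\chi,\theta:\R\to[0,1]$ such that $\chi(t)=1$ for $|t|\le1$,
$\chi(t)=0$ for $|t|\ge2$, $\theta(t)=0$ for $|t|\le2\tilde C_n$, and
$\theta(t)=1$ for $|t|\ge3\tilde C_n$. Let $\sbf=\mathbf 0$ and
\[
g(\zbf)=\varphi(z_1)-e^{T^2}\chi(z_1)\{\theta(z_2)+\theta(z_3)\}.
\]
Write $B=\log T+4n+5$ and let $\xi\sim N(0,1)$. Take $T=T_n\ge1$ so large that
\[
P(\xi\ge T)>2(B+1)e^{-T^2},\qquad 2\log\{T/(3\tilde C_n)\}-1>B .
\]
We have $-\log L(G(\zbf))\le2n\{1+e^{T^2}\chi(z_1)\}$. The distribution $q$
with $z_1\sim N(3,1/(4T^2))$ and standard normal remaining coordinates has
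$\E_q\chi(z_1)\le e^{-2T^2}$ and $\KL(q\,\|\,\pi_0)\le\log T+5$. Therefore
$\Psi(q^*)\le B$.

With probability tending to one, some $y_i$ equals $1$, and then
$-\log L(G(\zbf))\ge-g(\zbf)$. Suppose in addition that
$q^*(|z_1|\le1)\ge1/2$. By independence of the coordinates, for $j=2,3$,
\[
P(\xi\ge3\tilde C_n/\varrho_j)\le q^*(|z_j|\ge3\tilde C_n)\le2(B+1)e^{-T^2}.
\]
This forces $\varrho_2,\varrho_3<3\tilde C_n/T$, so \eqref{eq:kl} gives
$\KL(q^*\,\|\,\pi_0)>B$, a contradiction. Since $g\le0$ when $|z_1|>1$, we
conclude that $\pi_G^*(\mathcal U_{\varepsilon_0}^c)>1/2$ with probability
tending to one. Of our assumptions, only the growth bound fails.

\section{Conclusion}\label{sec:conclusion}

Consistency of NA-EB follows from a single fact about the likelihood on a finite
grid. The rest of the argument is deterministic, which is why learning the
generator and optimizing inexactly need no extra work. The grid contributes the
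term $dD_n\log n/n$. This is negligible throughout the range $\delta<1-u$ of
the original theorem, but it does not exploit a small latent dimension. We also
make no claim for depths that grow polynomially in $n$.

\appendix
\bigskip
\begin{center}{\Large\bf Appendix}\end{center}

\section{Assumptions for Theoretical Analysis}\label{app:assumptions}

Order relations are required along every sequence of generators
$G\in\mathcal G_n$, that is, uniformly over $\mathcal G$. The phrase ``for
large $n$'' refers to a threshold that does not depend on $G$, $q$ or the data.

\begin{assumption}\label{as:G}
There is a cube $\mathcal F_n=[-\tilde C_n,\tilde C_n]^{r_n}$ such that, for
large $n$, $\tilde C_n\ge2n^2$ and each $G\in\mathcal G$ is measurable, is
$\sqrt n$-Lipschitz on $\mathcal F_n$ in the Euclidean norm, and satisfies
$\|G(\zbf)\|_2\le\exp(\|\zbf\|_2^2)$ outside $\mathcal F_n$.
\end{assumption}

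\begin{assumption}\label{as:prior}
$\|\zetabf\|_\infty=O(n)$, $\|\zetabf^*\|_\infty=O(1)$ and
$\|\mubf\|_2^2=o(n\epsilon_n^2)$.
\end{assumption}

\begin{assumption}\label{as:approx}
Each $G\in\mathcal G$ has a latent vector $\sbf=\sbf_G$ with
\[
\|f_0-f_{G(\sbf)}\|_\infty=o(\epsilon_n^2),\qquad
\|G(\sbf)\|_2^2=o(n\epsilon_n^2),\qquad
\|\sbf\|_2^2=o(n\epsilon_n^2).
\]
\end{assumption}

These ask for nothing beyond what \citet{LW} assume or use.
\begin{itemize}
\item Their sieve has $\tilde C_n=\exp(n^b\epsilon_n^2/r_n)$, and their proofs
fix $b>a+\delta$, with $\delta=0$ for Theorem 4.1. Thus $\tilde C_n$ exceeds
every power of $n$. Their Assumptions 1 and 3 give
$\|\partial G/\partial\zbf\|_F^2=o(n^{1-u})$ on this convex set, which implies
our Lipschitz bound.
\item They list no growth condition, but the proof of their Proposition 3
bounds each coordinate of $G(\zbf)-G(\sbf)$ by $\|\zbf-\sbf\|_1$ on the whole
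complement of a small cube around $\sbf$. That linear bound implies our growth
bound outside $\mathcal F_n$.
\item Assumption \ref{as:prior} is their Assumption 2 when $\epsilon_n=1$ and
their Assumption 4 otherwise.
\item For Theorem 4.2, Assumption \ref{as:approx} is their Assumption 5. For
Theorem 4.1 they take, at each fixed accuracy, a fixed approximating network
padded with zeros, and suppose that it equals $G(\sbf)$. Step 1(a) of their
Proposition 6 uses $\|\sbf\|_2^2=o(n)$, on the strength of an unlisted bound on
an inverse Jacobian. Letting the accuracy tend to zero slowly enough gives
Assumption \ref{as:approx} with $\epsilon_n=1$.
\end{itemize}
Below we use freely that $\|\mubf\|_2$, $\|\sbf\|_2$ and $\|G(\sbf)\|_2$ are at
most $\sqrt n$ for large $n$.

\section{Overview of the Proof}

The objective $\Phi_G$ is bounded from both sides.
\begin{enumerate}
\item Proposition \ref{prop:lower} shows that $\Phi_G(q)$ is at least $2n$
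times the Hellinger risk, minus $27dD_n\log n$, for all $q$ and $G$ at once.
\item Proposition \ref{prop:upper} shows that a narrow Gaussian centered at
$\sbf$ has $\Phi_G\le o(n\epsilon_n^2)$, whatever the data.
\end{enumerate}
Both use the Lipschitz estimates of Lemma \ref{lem:lip}.

\section{Theoretical Properties of Variational Posterior}\label{app:main}

\subsection{Proof of Theorems \ref{thm:consistency} and \ref{thm:rate}}

On the event of Proposition \ref{prop:lower}, that proposition,
\eqref{eq:opt} and Proposition \ref{prop:upper} give, for every
$G\in\mathcal G$,
\[
2n\int h^2\dd\pi_G^*\le n\|f_0-f_{G(\sbf)}\|_\infty
+\tfrac12\|\zetabf^*\|_\infty^2\|\sbf-\mubf\|_2^2+35dD_n\log n+\gamma_n .
\]
The first two terms are $o(n\epsilon_n^2)$ by Assumptions \ref{as:prior} and
\ref{as:approx}. The third is $n^{u+o(1)}=o(n\epsilon_n^2)$ because
$u<1-\delta$, where $\delta=0$ in Theorem \ref{thm:consistency}. The fourth is
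$o(n\epsilon_n^2)$ by choice. This proves \eqref{eq:risk}, and both theorems
follow from
$\pi_G^*(\mathcal U_{\varepsilon\epsilon_n}^c)
\le(\varepsilon\epsilon_n)^{-2}\int h^2\dd\pi_G^*$. \qed

\subsection{Proof of Corollary \ref{cor:class}}

We use the usual plug-in bound. Put $p_0=\sigma(f_0)$. Where the two
classifiers disagree, $1/2$ lies between $p_0$ and $\hat p_G$. Hence
\[
0\le R(\hat C_G)-R(C^{\tt Bayes})
=\int_{\hat C_G\ne C^{\tt Bayes}}|2p_0-1|\dd\xbf
\le2\int|\hat p_G-p_0|\dd\xbf
\le\int\|\ell_{\wbf}-\ell_0\|_1\dd\pi_G^* .
\]
By the Cauchy--Schwarz inequality,
$\|\ell_{\wbf}-\ell_0\|_1\le2\sqrt2\,h(\wbf)$. The right side is therefore at
most $2\sqrt2\,(\int h^2\dd\pi_G^*)^{1/2}$, and \eqref{eq:risk} applies. \qed

\section{Lemma}

\begin{lemma}\label{lem:lip}
For all $\wbf,\vbf\in\R^{D_n}$:
\begin{enumerate}
\item[(a)] $|\Lambda(\wbf)|\le n\|f_{\wbf}-f_0\|_\infty$,
$\;|\Lambda(\wbf)-\Lambda(\vbf)|\le n\|f_{\wbf}-f_{\vbf}\|_\infty$, and
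$|h^2(\wbf)-h^2(\vbf)|\le\|f_{\wbf}-f_{\vbf}\|_\infty$.
\item[(b)] For large $n$, if $M\ge n$ and
$\|\wbf\|_\infty,\|\vbf\|_\infty\le M$, then
$\|f_{\wbf}-f_{\vbf}\|_\infty\le M^{2d}\|\wbf-\vbf\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $y\in\{0,1\}$ the map $t\mapsto yt-\log(1+e^t)$ is $1$-Lipschitz, which
gives the bounds on $\Lambda$. This map is also negative, so
$|\sqrt{\ell_{\wbf}}-\sqrt{\ell_{\vbf}}|\le|f_{\wbf}-f_{\vbf}|/2$. Multiply by
$\sqrt{\ell_0}\le1$, sum over $y$ and integrate.

(b) Let $K\ge1$ bound both $|\psi(0)|$ and the Lipschitz constant of $\psi$,
and take $n\ge2KD_n$. Put $\Delta=\|\wbf-\vbf\|_\infty$. Regard each bias as a
weight on the constant input $1$, so that each unit sums at most $D_n$ terms.
We claim that the values in layer $k$ are bounded by $M^{2k}$ in both networks
and differ by at most $M^{2k}\Delta$. This holds for the inputs, where $k=0$.
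If it holds for $k$, the values in layer $k+1$ are bounded by
$K(1+D_nM^{2k+1})\le M^{2k+2}$ and differ by at most
$KD_n(M^{2k+1}+M^{2k})\Delta\le M^{2k+2}\Delta$. The same bounds apply to the
last layer, whose activation is the identity.
\end{proof}

\section{Propositions}\label{app:props}

Both propositions are stated in the setting of either theorem.

\begin{proposition}\label{prop:lower}
For large $n$ there is an event of probability at least $1-n^{-2}$ on which,
for all $G\in\mathcal G$ and all $q\in\mathcal Q$,
\[
2n\,\E_qh^2(G(\zbf))\le\Phi_G(q)+27dD_n\log n .
\]
\end{proposition}

\begin{proof}
Put $S(\wbf)=2nh^2(\wbf)-\Lambda(\wbf)$ and $\mathcal W=[-n^3,n^3]^{D_n}$. We
must show that $\E_qS(G(\zbf))\le\KL(q\,\|\,\pi_0)+27dD_n\log n$.

\smallskip\noindent\textbf{Step 1: inside $\mathcal W$.}
For fixed $\vbf$, independence of the observations gives
\[
\E_{P_0}e^{S(\vbf)/2}=e^{nh^2(\vbf)}\{1-h^2(\vbf)\}^n\le1 .
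\]
The grid $\mathcal W\cap n^{-6d-1}\mathbb Z^{D_n}$ has
$(2n^{6d+4}+1)^{D_n}\le n^{11dD_n}$ points. By Markov's inequality and a union
bound, with probability at least $1-n^{-2}$ we have $S(\vbf)\le26dD_n\log n$ at
every grid point. This is the event in the statement; it involves neither $G$
nor $q$. By Lemma \ref{lem:lip}(b) with $M=n^3$, each $\wbf\in\mathcal W$ has a
grid point $\vbf$ with $\|f_{\wbf}-f_{\vbf}\|_\infty\le1/n$. Lemma
\ref{lem:lip}(a) then gives
\[
S(\wbf)\le26dD_n\log n+3\qquad\text{for all }\wbf\in\mathcal W .
\]

\smallskip\noindent\textbf{Step 2: outside $\mathcal W$.}
Since $h\le1$ and $L\le1$, every $\wbf$ satisfies
$S(\wbf)\le2n-\log L_0\le cn$, where $c=3+\|f_0\|_\infty$. If
$\|\zbf-\mubf\|_2\le n^2$, then $\zbf$ and $\sbf$ both lie in $\mathcal F_n$,
so $\|G(\zbf)\|_2\le\sqrt n+\sqrt n\,(n^2+2\sqrt n)\le n^3$. Markov's
inequality, \eqref{eq:moment} and $\|\zetabf\|_\infty=O(n)$ now give, for large
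$n$,
\[
cn\,q\{G(\zbf)\notin\mathcal W\}\le cn^{-3}\,\E_q\|\zbf-\mubf\|_2^2
\le\KL(q\,\|\,\pi_0)+r_n .
\]
Adding the two contributions,
$\E_qS(G(\zbf))\le26dD_n\log n+3+\KL(q\,\|\,\pi_0)+r_n$. Finally,
$3+r_n\le D_n\log n$ for large $n$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $G\in\mathcal G$ and $q=N(\sbf,\tau^2\mathbf I)$ with $\tau=n^{-2d-3}$. For
large $n$ and every data set,
\[
\Phi_G(q)\le n\|f_0-f_{G(\sbf)}\|_\infty
+\tfrac12\|\zetabf^*\|_\infty^2\|\sbf-\mubf\|_2^2+8dD_n\log n .
\]
\end{proposition}

\begin{proof}
For large $n$ we have $\tau\le\zeta_j\le n^2$ for all $j$, so \eqref{eq:kl}
gives
\[
\KL(q\,\|\,\pi_0)\le\tfrac12\|\zetabf^*\|_\infty^2\|\sbf-\mubf\|_2^2
+(2d+5)r_n\log n .
\]
Put $t=\|\zbf-\sbf\|_2$. For every $\zbf$,
\[
\|G(\zbf)-G(\sbf)\|_2\le\sqrt n\,te^{4t^2}.
\]
On $\mathcal F_n$ this follows from the Lipschitz bound. Outside
$\mathcal F_n$ we have $t\ge\|\zbf\|_2/2\ge2$, so the left side is at most
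$e^{4t^2}+\sqrt n\le\sqrt n\,te^{4t^2}$. In particular
$\|G(\zbf)\|_2\le ne^{5t^2}$, and Lemma \ref{lem:lip}(b) with $M=ne^{5t^2}$
gives $\|f_{G(\zbf)}-f_{G(\sbf)}\|_\infty\le n^{2d+1}te^{14dt^2}$.

Under $q$, the variable $t^2/\tau^2$ is chi-squared with $r_n$ degrees of
freedom. By the Cauchy--Schwarz inequality,
\[
\E_q\|f_{G(\zbf)}-f_{G(\sbf)}\|_\infty
\le n^{2d+1}\tau\sqrt{r_n}\,(1-56d\tau^2)^{-r_n/4}\le\frac1n
\]
for large $n$, since $n^{2d+1}\tau=n^{-2}$ and $dr_n\tau^2\to0$. Lemma
\ref{lem:lip}(a) now yields
$\E_q\Lambda(G(\zbf))\le n\|f_0-f_{G(\sbf)}\|_\infty+1$. Add the bound on the
KL term and use $1+(2d+5)r_n\log n\le8dD_n\log n$.
\end{proof}

\end{document}
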